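# Policy Optimization Finds the Unique Nash Equilibrium of Regularized General-Sum LQ Games with Private Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon general-sum $N$-agent linear-quadratic games in which each agent sees only its own noisy measurements and past controls. We prove that, above a threshold level of regularization, the game has exactly one Nash equilibrium (NE) among all randomized, nonlinear, history-dependent policies, and that this NE is linear Gaussian. A policy optimization algorithm converges to it at a linear rate, even from nonlinear initial policies. The regularization may be entropic or quadratic, so the classical LQG game is included. The measurement noise must be jointly nonsingular, and each sensor must cover the part of the state that the controls can move. Two examples show that neither hypothesis can be dropped, however large the threshold.

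## I. Introduction

Zaman, Aggarwal, Bastopcu and Başar [1] identify three benefits of relative entropy regularization in general-sum linear-quadratic (LQ) games: equilibria are linear Gaussian, enough regularization makes the equilibrium unique, and policy optimization (PO) then finds it. Their agents observe the state exactly, which permits backward induction.

We ask whether these conclusions survive when measurements are private and nothing is shared. Backward induction is then unavailable. Beliefs depend on earlier policies, and earlier policies are chosen partly to manipulate those beliefs. Witsenhausen's example [2] shows that such signaling can favor nonlinear policies.

Heavy regularization does not obviously remove the difficulty. Quadratic costs are unbounded, so at some histories the gain from misleading an opponent exceeds any fixed penalty. Indeed, two games in Section IV-A have several equilibria at arbitrarily high levels of regularization. We give conditions on the sensors that exclude this.

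**Literature Review.** For perfect state information, see [1], [3], [4]. With noisy measurements, Başar proved uniqueness and linearity of the NE, under suitable conditions, for static games [5] and for one-step-delay observation sharing [6]. Gupta et al. [7] prove uniqueness within a Markov refinement, assuming that common beliefs do not depend on the policies. They single out independent noisy measurements without full sharing as an unresolved case. Başar and Srikant [8] obtain uniqueness within a restricted class for weakly coupled games. The works [9]–[12] construct or characterize linear equilibria with signaling, without excluding nonlinear ones.

Nonlinear solutions have recently been excluded in two scalar two-stage models: the one-period Kyle model [13] and a parameter region of Witsenhausen's team problem [14]. Regularization is known to make best responses contractive in models with finite spaces [15], [16], but those arguments use bounded payoffs. To our knowledge, uniqueness among all policies was not known for general multistage general-sum LQG games without information sharing.

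**Contributions.**

1. We prove that every NE has Gaussian tails with a model-dependent constant, assuming only that its costs are finite (Theorem III.6).
2. We prove that, for large regularization, the NE is unique and linear Gaussian, and that PO over nonparametric policies converges to it linearly (Theorem IV.4). This is the main result.
3. We show that uniqueness can fail at arbitrarily high regularization if one exogenous variable is public (Theorem IV.5), or if some controlled coordinates are hidden (Theorem IV.6).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, KL for relative entropy, $W_2$ for the quadratic Wasserstein distance, and $\varphi_S$ for the density of $\mathcal N(0,S)$. Omitted indices are stacked. We use three standard inequalities for probability measures $\rho,\rho'$:

$$\mathbb E_{\rho}Z\le \mathrm{KL}(\rho\|\rho')+\log \mathbb E_{\rho'}e^Z,\qquad \int\big(\sqrt{d\rho}-\sqrt{d\rho'}\big)^2\le \mathrm{KL}(\rho\|\rho'),\tag{1}$$

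and Talagrand's inequality [17], $W_2^2(\rho,\rho')\le 2s\,\mathrm{KL}(\rho\|\rho')$ when $\rho'$ is Gaussian with covariance $\preceq sI$.

## II. Problem Formulation

For $0\le t<T$, the state and measurements satisfy

$$x_{t+1}=A_tx_t+\sum_{i=1}^N B^i_tu^i_t+w_t,\qquad y^i_t=H^i_tx_t+v^i_t,$$

where $u^i_t\in\mathbb R^p$. The vectors $x_0$, $w_t$ and $v_t=(v^1_t,\dots,v^N_t)$ are independent centered Gaussians. The covariances of $x_0$ and $w_t$ may be singular.

Agent $i$ knows $h^i_t=(y^i_{0:t},u^i_{0:t-1})$. A policy is any sequence of Borel kernels $\pi^i_t(du\mid h^i_t)$, and the agents randomize independently. The cost is that of [1], with standard normal prior:

$$J^i(\pi)=\mathbb E\Big[\sum_{t=0}^{T}x_t^\top Q^i_tx_t+\sum_{t=0}^{T-1}\Big((u^i_t)^\top R^i_tu^i_t+\tau\,\mathrm{KL}\big(\pi^i_t(\cdot\mid h^i_t)\,\|\,\mathcal N(0,I)\big)\Big)\Big].$$

Here $Q^i_t,R^i_t\succeq0$ and $\tau\ge0$. The last term is absent when $\tau=0$. The *regularization level* is

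$$\lambda:=\frac\tau2+\min_{i,t}\lambda_{\min}(R^i_t)>0.$$

**Definition II.1.** A policy $\pi^i$ is a *best response* to $\pi^{-i}$ if $J^i(\pi^i,\pi^{-i})$ is finite and minimal over all policies of agent $i$. A profile is an NE if each of its policies is a best response to the others.

**Assumption II.2.** $\operatorname{Cov}(v_t)\succ0$ for every $t$.

This assumption is in force until Section IV-A. It allows the agents' noises to be correlated.

*Constants.* The letter $C$ denotes constants depending only on $N$, $T$, the matrices $A,B,H,Q$ and the covariances. They never depend on $R$, $\tau$ or the policies. Constants $C_L$ may also depend on a parameter $L$. Their values may change from line to line.

*Effective prior.* Let $\nu^i_t=\mathcal N\big(0,\frac\tau2(R^i_t+\frac\tau2I)^{-1}\big)$, whose covariance is $\preceq\frac{\tau}{2\lambda}I\preceq I$. Up to an additive constant, which we drop, the control cost at time $t$ is

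$$k^i_t=\tau\,\mathrm{KL}(\pi^i_t\|\nu^i_t)\quad(\tau>0),\qquad k^i_t=\int u^\top R^i_tu\;d\pi^i_t\quad(\tau=0).$$

It is nonnegative, convex in $\pi^i_t$, and zero at $\nu^i_t$. By Talagrand's inequality, $\mathbb Ek^i_t<\infty$ implies $\mathbb E|u^i_t|^2<\infty$.

*Product form.* Solving the dynamics gives $y=Du+\zeta$, where $D$ is strictly causal and $\zeta\sim\mathcal N(0,\Sigma)$ is exogenous, with $\Sigma\succ0$. As in Witsenhausen's static reduction [18], the law of $(y,u)$ is

$$\varphi_\Sigma(y-Du)\prod_i\pi^i(du^i\|y^i)\,dy,\qquad \pi^i(du^i\|y^i):=\prod_t\pi^i_t(du^i_t\mid h^i_t).\tag{2}$$

We identify policies whose kernels $\pi^i(\cdot\|y^i)$ agree for Lebesgue-almost every $y^i$. Formula (2) has three consequences.

- The null sets of agent $i$'s histories do not depend on $\pi^{-i}$.
- Agent $i$'s belief is defined at every history and does not depend on $\pi^i$. It is the posterior obtained when the controls in that history are applied open loop.
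- Remembering auxiliary private randomness does not help. Replacing the rule for $u^i_t$ by its conditional law given $h^i_t$ preserves (2) and, by convexity, does not increase the control cost.

## III. Nash Equilibrium Characterization

We begin with three lemmas. Fix $i$ and $\pi^{-i}$, and drop the index $i$ where it is clear. Let $V_t(h)$ be the conditional expectation of $\sum_{s>t}x_s^\top Q_sx_s+\sum_{s\ge t}k_s$ under $\pi^i$, given $h_t=h$. Let $U_t(h,u)\in[0,\infty]$ be that of $\sum_{s>t}x_s^\top Q_sx_s$ when the agent applies $u$ at $h$ and uses $\nu^i$ afterwards.

**Lemma III.1.** *If $\pi^i$ is a best response, the following hold almost surely.*

*(a) $V_t(h)$ is at most the conditional cost of any given continuation. In particular, $V_t(h)\le\int U_t(h,u)\,\nu_t(du)$.*

*(b) If $\tau>0$, then $-U_t(h,\cdot)\le\tau\log\frac{d\pi_t(\cdot\mid h)}{d\nu_t}\le V_t(h)$. If $\tau=0$, then $\lambda|u_t|^2\le V_t(h)$.*

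*(c) $\int e^{|u|^2/4}\pi_t(du\mid h)\le2^{p/2}e^{V_t(h)/(2\lambda)}$.*

*Proof.* (a) Otherwise the agent gains by switching to that continuation on the histories where it is cheaper.

(b) Let $\tau>0$. Let $\tilde U(h,u)\ge0$ be the smaller of $U_t(h,u)$ and the cost of returning to $\pi^i$ after $u$. Let $\rho\propto e^{-\tilde U/\tau}\nu_t$. Then

$$V_t(h)\ge\int\tilde U\,d\pi_t+\tau\mathrm{KL}(\pi_t\|\nu_t)=-\tau\log\int e^{-\tilde U/\tau}d\nu_t+\tau\mathrm{KL}(\pi_t\|\rho).$$

The first term on the right is the cost of drawing from $\rho$ and then taking the cheaper continuation. By (a), it equals $V_t(h)$, and $\pi_t=\rho$. Hence $\tau\log(d\pi_t/d\nu_t)=V_t-\tilde U$.

If $\tau=0$, then $V_t(h)$ is the $\pi_t$-mean of $u^\top R_tu$ plus a nonnegative continuation cost. Conditioning $\pi_t$ on the set where this sum is at most $V_t(h)$ is a strict improvement unless that set has full measure.

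(c) For $\tau>0$, part (b) gives $\int e^{\lambda|u|^2/(2\tau)}d\pi_t\le2^{p/2}e^{V_t/\tau}$. Apply Jensen's inequality with exponent $\tau/(2\lambda)\le1$. For $\tau=0$, use (b) directly. ∎

Call $\pi^i$ *$L$-tame* if $\mathbb E\,e^{|u^i|^2/L}\le2$ when it is fed independent standard normal measurements. This requires no continuity. For example, every Borel control law of at most linear growth is tame. The next lemma transfers such a bound between sources of measurements.

**Lemma III.2.** *Let a group of agents use fixed policies, and let $b\ge1$. Let $\mathbb P'$ and $\mathbb P''$ be two laws of their measurements and controls. Suppose that under each, $y_t$ given the past is $\mathcal N(m_t,S_t)$, with $\|S_t\|,\|S_t^{-1}\|\le C$ and $|m_t|^2\le C(b+|y_{0:t-1}|^2+|u_{0:t-1}|^2)$. If $\mathbb E'e^{|u|^2/L}\le2$, then $\mathbb E''e^{(|y|^2+|u|^2)/C_L}\le2^b$.*

*Proof.* Say that $X$ is *light* if, for some $c\le C_L$, we have $\mathbb P''(X>c(b+r))\le ce^{-r}$ for all $r\ge0$. Put $Y_t=b+|y_{0:t}|^2+|u_{0:t-1}|^2$. Then $Y_0$ is light.

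On $(y_{0:t},u_{0:t})$ the policy kernels cancel in the likelihood ratio, so $d\mathbb P''/d\mathbb P'\le e^{CY_t}$. If $Y_t$ is light with constant $c_1$, then

$$\mathbb P''\big(|u_t|^2>c_2(b+r)\big)\le c_1e^{-r}+2e^{(Cc_1-c_2/L)(b+r)}.$$

Taking $c_2$ large shows that $|u_t|^2$ is light. By the form of the next measurement kernel, so is $Y_{t+1}$. By induction, $|y|^2+|u|^2$ is light. Integrate its tail bound and enlarge $C_L$ using Jensen's inequality. ∎

The hypothesis on the kernels holds with $b=1$ for independent standard normal inputs and for $y=Du+\zeta$. In particular, every profile of tame policies has finite moments.

**Lemma III.3.** *Suppose all policies in $\pi^{-i}$ are $L$-tame. Then $U_t(h,u)\le C_L(1+|h|^2+|u|^2)$. If $\lambda\ge C_L$, every best response satisfies, almost everywhere,*

$$\Big|\log\frac{d\pi^i(\cdot\|y^i)}{d\nu^i}(u^i)\Big|\le\frac{C_L}{\tau}\big(1+|y^i|^2+|u^i|^2\big)\quad\text{if }\tau>0,\tag{3}$$

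$$\log\int e^{\theta|u^i|^2}\pi^i(du^i\|y^i)\le\frac{4\theta}{\lambda}\Big(\tau pT+C_L(1+|y^i|^2)\Big)\quad\text{if }\theta>0,\ 4\tau\theta\le\lambda.\tag{4}$$

*Moreover, it is $L_0$-tame for a constant $L_0\le C$ independent of $L$.*

*Proof.* Let agent $i$ apply a deterministic sequence $u^i$, and put $b=1+|u^i|^2$. Write $y^i=m+\hat v$, where $\hat v=v^i-\mathbb E[v^i\mid v^{-i}]$. The Gaussian vector $\hat v$ is nonsingular and independent of $(x,m)$. Lemma III.2, applied to the other agents, gives

$$\mathbb E\,e^{(|x|^2+|m|^2)/C_L}\le e^{Cb}.$$

Let $\varphi$ be the density of $\hat v_{0:t}$. The posterior given $y^i_{0:t}$ has density

$$\frac{\varphi(y^i_{0:t}-m_{0:t})}{\mathbb E\,\varphi(y^i_{0:t}-m_{0:t})}\le e^{C_L(b+|y^i_{0:t}|^2)}$$

with respect to the prior, by Jensen's inequality in the denominator. A second use of Jensen's inequality gives $\mathbb E[|x|^2\mid y^i_{0:t}]\le C_L(b+|y^i_{0:t}|^2)$. Averaging the controls after time $t$ over $\nu^i$ proves the bound on $U_t$.

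Lemma III.1 now gives $V_t(h)\le C_L(1+|h|^2)$, and then (3). If $\tau>0$ and $\lambda\ge4C_L$, (3) implies

$$\int e^{\lambda|u^i|^2/(4\tau)}\pi^i(du^i\|y^i)\le2^{pT/2}e^{C_L(1+|y^i|^2)/\tau}.$$

Jensen's inequality yields (4). If $\tau=0$, summing Lemma III.1(b) over $t$ gives $\lambda|u^i|^2\le C_L(1+|y^i|^2+|u^i|^2)$, which again yields (4).

Finally, take $\theta=1/8$. For $\lambda\ge 2C_L$ the right side of (4) is at most $pT+(1+|y^i|^2)/4$. Integrating over a standard normal $y^i$ and using Jensen's inequality proves the last claim. ∎

We next construct the candidate equilibrium. Let $\mathcal S$ be the set of profiles $u^i_t\sim\mathcal N(K^i_th^i_t,\Lambda^i_t)$ with $\|K^i_t\|\le1$ and $0\preceq\Lambda^i_t\preceq I$. These policies are $C$-tame. Put $\bar h_t=(h_t,u_t)$. Against opponents in $\mathcal S$, Gaussian conditioning gives

$$\mathbb E[x_{t+1}\mid\bar h_t]=G_t\bar h_t,\qquad\mathbb E[h_{t+1}\mid\bar h_t]=F_t\bar h_t,$$

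with conditional covariances independent of $\bar h_t$. Define, backwards in time,

$$\begin{aligned}\Theta_t&=G_t^\top Q_{t+1}G_t+F_t^\top P_{t+1}F_t,& M_t&=R_t+\tfrac\tau2I+\Theta_t^{uu},\\ P_t&=\Theta_t^{hh}-\Theta_t^{hu}M_t^{-1}\Theta_t^{uh},& K_t&=-M_t^{-1}\Theta_t^{uh},\qquad\Lambda_t=\tfrac\tau2M_t^{-1}.\end{aligned}\tag{5}$$

Superscripts on $\Theta_t$ denote blocks, and the term containing $P_T$ is absent.

**Theorem III.4.** *For $\lambda\ge C$, the coupled equations (5) have a unique fixed point $\pi^*\in\mathcal S$, and it is an NE.*

*Proof.* Define the nonnegative gap

$$d_t=\tau\,\mathrm{KL}\big(\pi_t\|\mathcal N(K_th_t,\Lambda_t)\big)\quad(\tau>0),\qquad d_t=\int|M_t^{1/2}(u-K_th_t)|^2\,d\pi_t\quad(\tau=0).$$

Completing the square gives $k_t+\int\bar h_t^\top\Theta_t\bar h_t\,d\pi_t=h_t^\top P_th_t+d_t+\text{const}$. Therefore, for every profile with finite second moments,

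$$J^i(\pi)=\mathbb E_\pi q^i+\mathbb E_\pi\sum_td_t+\text{const},\qquad q^i:=\sum_{t\le T}x_t^\top Q_tx_t+\sum_{t<T}\big(h_t^\top P_th_t-\bar h_t^\top\Theta_t\bar h_t\big).\tag{6}$$

Against the opponents used to define (5), the expectation of $x_{t+1}^\top Q_{t+1}x_{t+1}+h_{t+1}^\top P_{t+1}h_{t+1}-\bar h_t^\top\Theta_t\bar h_t$ is constant. Hence $\mathbb Eq^i$ does not depend on $\pi^i$, and (5) gives the unique best response among all policies.

The matrices $G_t,F_t$ are rational functions of the opponents' parameters. The only matrix inverted in computing them is the open-loop covariance of $y^i_{0:t}$, which is $\succeq I/C$. They are thus bounded by $C$ and $C$-Lipschitz on $\mathcal S$.

For $\lambda\ge1$, the same holds for $\Theta_t$ by backward induction, since $0\preceq P_t\preceq\Theta^{hh}_t$ and $\|M_t^{-1}\|\le1/\lambda$. Consequently $\|K_t\|\le C/\lambda$ and $0\preceq\Lambda_t\preceq\frac\tau{2\lambda}I$, and $(K_t,\Lambda_t)$ is $(C/\lambda)$-Lipschitz. Banach's fixed point theorem completes the proof. ∎

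To compare an arbitrary NE with $\pi^*$, we must first exclude equilibria in which very large controls sustain one another. Let $\mathcal R_0=\{0\}$ and $\mathcal R_{t+1}=A_t\mathcal R_t+\sum_j\operatorname{range}B^j_t$ be the reachable subspaces.

**Assumption III.5.** $H^i_t$ is injective on $\mathcal R_t$ for all $i$ and $t$.

This holds for $y^i_t=x_t+v^i_t$. It allows uncontrolled components, such as private types, to be hidden. It does not require that the agents' contributions to the state be distinguishable.

**Theorem III.6.** *Under Assumption III.5, if $\lambda\ge C$, every NE consists of $C$-tame policies.*

*Proof.* Let $\mathbb P$ be the law of $(\omega,u)$ under an NE, where $\omega=(x_0,w,v)$. For a random variable $X$, set

$$[X]_t=\inf\big\{c:\ |X|\le c(|x_t|^2+Z)\text{ a.s. for some }Z\ge0\text{ with }\mathbb Ee^Z\le2\big\}.$$

This quantity is homogeneous and, by convexity, countably subadditive. Also $[1+|\omega|^2]_t\le C$. Assumption III.5 gives $|x_t|^2\le C(|y^i_t|^2+|\omega|^2)$, and clearly $|y^i_t|^2\le C(|x_t|^2+|\omega|^2)$. With the conditional Jensen inequality, these imply

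$$\big[\mathbb E[X\mid h^i_t]\big]_t\le C[X]_t.\tag{7}$$

Let $\Gamma_t=\sum_{s\ge t}\sum_j(|u^j_s|^2+k^j_s)$. We prove $[\Gamma_t]_t\le C$ by backward induction, starting from $\Gamma_T=0$. Suppose that $\Gamma_{t+1}\le C(|x_{t+1}|^2+Z)$, with $Z\ge 0$ and $\mathbb Ee^Z\le2$.

*Step 1: a deviation.* At time $t$, agent $i$ draws $u^i_t$ from its equilibrium policy and records it, but applies an independent draw $\xi\sim\nu^i_t$. Afterwards it follows its equilibrium policy using the recorded history. Let $\mathcal F$ be generated by $x_0,w_{0:t-1},v_{0:t}$ and the recorded controls $u_{0:t}$. The law on $\mathcal F$ is unchanged.

Let $x'$ be the state generated by the recorded controls. For $s>t$,

$$y_s=H_sx'_s+v'_s,\qquad v'_s:=v_s+H_s(x_s-x'_s).$$

Given $(\mathcal F,\xi)$, the shift $v'-v$ is deterministic and has norm at most $C|\xi-u^i_t|$. The recorded trajectory is therefore an equilibrium trajectory with shifted future measurement noise. By Assumption II.2, its conditional law has relative entropy at most $C|\xi-u^i_t|^2$ with respect to $\mathbb P(\cdot\mid\mathcal F)$.

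In particular, the bound on $\Gamma_{t+1}$ holds along the recorded trajectory. By (1), the conditional mean of $Z$ along it is at most $C|\xi-u^i_t|^2+Z'$, where $Z'=\log\mathbb E[e^Z\mid\mathcal F]$ satisfies $\mathbb Ee^{Z'}\le2$.

The deviation has no control cost at time $t$. Its later control costs, and the squares of all later controls, are bounded by $\Gamma_{t+1}$. Its expected remaining cost given $\mathcal F$ is thus at most $C(1+|x_t|^2+|u_t|^2+Z')$. Lemma III.1(a) gives

$$V^i_t\le C\,\mathbb E\big[1+|x_t|^2+Z'+|u_t|^2\,\big|\,h^i_t\big].\tag{8}$$

*Step 2: simultaneous controls.* By Lemma III.1(c), the mean of $|u^j_t|^2$ given all agents' histories is at most $2p+2V^j_t/\lambda$. Put $V=\sum_iV^i_t$. From (7) and (8),

$$V\le X+\mathcal TV,\qquad[X]_t\le C,\qquad\mathcal T:=\frac C\lambda\sum_i\mathbb E[\,\cdot\mid h^i_t].$$

For $\lambda\ge C$, the positive operator $\mathcal T$ has norm at most $1/2$ both on $L^1$ and for $[\cdot]_t$. Equilibrium costs are finite, so $V\in L^1$ and $\mathcal T^nV\to0$ in $L^1$. Hence $V\le\sum_{n\ge0}\mathcal T^nX$ and $[V]_t\le C$.

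Now $k^j_t\le V$, and Lemma III.1(c) gives $\mathbb E\exp\big(|u^j_t|^2/4-V/(2\lambda)\big)\le2^{p/2}$. It follows that $[|u_t|^2]_t\le C$, then $[|x_{t+1}|^2]_t\le C$, and finally $[\Gamma_t]_t\le C$. This closes the induction.

Since $x_0$ is Gaussian, the case $t=0$ gives $\mathbb Ee^{|u|^2/C}\le2$. Lemma III.2 transfers this bound to standard normal inputs. ∎

## IV. Policy Optimization and Non-Asymptotic Analysis

As in [1], we iterate best responses. Since beliefs depend on earlier policies, each iteration updates the whole horizon.

> **Algorithm 1 (PO with private measurements).**
> Choose a tame profile $\pi^{(0)}$. For $l=1,2,\dots$ and each $i$, let $\pi^{i,(l)}$ be a best response to $\pi^{-i,(l-1)}$.

If $\pi^{(0)}\in\mathcal S$, each step is the recursion (5). For $\tau>0$ and general tame policies, it is the backward recursion of Gibbs minimizations, whose values are finite by Lemma III.3. The analysis applies to any sequence of best responses.

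When $\tau=0$, different policies may be mutually singular. We therefore compare them after moving part of the exogenous noise onto the controls.

Fix $\sigma\in(0,1]$ with $\sigma^2\|D\|^2\|\Sigma^{-1}\|\le1/2$. Realize $\zeta=Dn+\zeta'$, where $n\sim\mathcal N(0,\sigma^2I)$ and $\zeta'\sim\mathcal N(0,\Sigma-\sigma^2DD^\top)$ are independent. Put $a=u+n$ and $z^i=(y^i,a^i)$, so that $y=Da+\zeta'$.

Let $\gamma$ be the law of $z$ when all agents use $\nu$. It is centered Gaussian, with covariance between $I/C$ and $CI$. As in (2), the law of $z$ under $\pi$ is $\prod_if_{\pi^i}(z^i)\,\gamma(dz)$, where

$$f_{\pi^i}(z^i)=\frac{\int\varphi_{\sigma^2I}(a^i-u^i)\,\pi^i(du^i\|y^i)}{\int\varphi_{\sigma^2I}(a^i-u^i)\,\nu^i(du^i)}.\tag{9}$$

Gaussian convolution is injective, so $f_{\pi^i}$ determines $\pi^i$.

Quadratic costs can be read from $z$. For every quadratic form $q(x,y,u)$ with coefficients bounded by $C$, there is a quadratic polynomial $\tilde q(z)$ with coefficients bounded by $C$ such that

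$$\mathbb E_\pi q=\mathbb E_\pi\tilde q\quad\text{for all profiles with finite second moments.}\tag{10}$$

To see this, note that $(y,u)$ is a function of $\zeta$ and the agents' randomization. Regression on $\zeta=y-Du$ writes $x$ as a fixed linear function of $(y,u)$ plus an independent Gaussian vector, which eliminates $x$. Likewise $n=\Xi\zeta+n^\perp$, with $\Xi=\sigma^2D^\top\Sigma^{-1}$ and $n^\perp$ independent of $(y,u)$. Since $\|\Xi D\|\le1/2$,

$$(I-\Xi D)^{-1}(a-\Xi y)=u+(I-\Xi D)^{-1}n^\perp.$$

Substituting the left side for $u$ changes the expectation only by a fixed constant. This proves (10).

**Lemma IV.1.** *If $\lambda\ge C_L$, every best response to $L$-tame policies satisfies $|\log f_{\pi^i}|\le C_L\lambda^{-1/4}(1+|z^i|^2)$.*

*Proof.* Suppose first that $\tau\ge\sqrt\lambda$. By (9), $f_{\pi^i}$ is the average of $d\pi^i(\cdot\|y^i)/d\nu^i$ against a Gaussian law for $u^i$. This law has mean of norm at most $|a^i|$ and covariance $\preceq I$. Use (3), with Jensen's inequality for the lower bound and Gaussian integration for the upper bound. The result is $|\log f_{\pi^i}|\le C_L(1+|z^i|^2)/\tau$.

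Suppose next that $\tau<\sqrt\lambda$. Divide both integrals in (9) by $\varphi_{\sigma^2I}(a^i)$. The integrand becomes $e^X$, where

$$|X|\le C\lambda^{-1/4}|a^i|^2+\theta|u^i|^2,\qquad\theta=C\lambda^{1/4}.$$

For large $\lambda$ this $\theta$ is admissible in (4), and $\nu^i$ also satisfies (4). Under either measure, $\int e^{-\theta|u^i|^2}\ge\big(\int e^{\theta|u^i|^2}\big)^{-1}$. The logarithm of each of the two integrals therefore has modulus at most $C_L\lambda^{-1/4}(1+|z^i|^2)$. ∎

The next lemma is an elementary substitute for Gaussian hypercontractivity. It bounds an integral with a growing weight by norms with a decaying weight, and so absorbs the unbounded costs. It would be false if $z^i$ and $z^j$ shared a Gaussian coordinate.

**Lemma IV.2.** *There is $\varepsilon\in[1/C,1]$ with the following property. Put $\|\psi\|_\varepsilon^2=\int\psi^2e^{-\varepsilon|z|^2}d\gamma$. For $i\ne j$ and all measurable $\psi(z^i)$ and $\chi(z^j)$,*

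$$\int|\psi\chi|\,e^{2\varepsilon|z|^2}d\gamma\le C\|\psi\|_\varepsilon\|\chi\|_\varepsilon.$$

*Proof.* For small $\varepsilon$, the measures $e^{2\varepsilon|z|^2}\gamma$ and $e^{-\varepsilon|z|^2}\gamma$ are Gaussian, up to factors between $1/C$ and $C$. Let $S$ be the covariance of $(z^i,z^j)$ under the first. Let $S_i,S_j$ be the covariances of $z^i,z^j$ under the second. By the Cauchy–Schwarz inequality, it suffices to bound

$$\int\frac{\varphi_S(z^i,z^j)^2}{\varphi_{S_i}(z^i)\varphi_{S_j}(z^j)}\,dz^i\,dz^j.$$

This integral is at most $C$ provided that $2\operatorname{diag}(S_i,S_j)-S\succeq I/C$. At $\varepsilon=0$, that matrix is $S$ with its off-diagonal blocks negated, so it has the same eigenvalues as $S$. The condition persists for small $\varepsilon$, uniformly over covariances of $\gamma$ between $I/C$ and $CI$. ∎

Fix this $\varepsilon$. Call a policy *regular* if it is tame and $|\log f_{\pi^i}|\le\frac\varepsilon2(1+|z^i|^2)$. Define

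$$\Delta(\pi^i)=\|f_{\pi^i}-f_{\pi^{i*}}\|_\varepsilon.$$

For $\lambda\ge C$, Lemma IV.1 shows that each $\pi^{i*}$ is regular. Then $\Delta\le C$ on regular policies.

**Lemma IV.3.** *Let $\lambda\ge C$, let $\pi$ be a profile of regular policies, and let $\pi^i$ be a best response to $\pi^{-i}$. Put $\Delta_{-i}=\sum_{j\ne i}\Delta(\pi^j)$. Then*

$$\Delta(\pi^i)\le\frac C\lambda\Delta_{-i},\qquad\mathbb E_\pi\sum_tW_2^2\big(\pi^i_t(\cdot\mid h^i_t),\pi^{i*}_t(\cdot\mid h^i_t)\big)\le\frac C{\lambda^2}\Delta_{-i}^2.$$

*Proof.* Take $q^i$ and $d_t$ from (6), computed against $\pi^{-i*}$, and put $\mathcal E=\mathbb E_\pi\sum_td_t$. Write $f^i=f_{\pi^i}$ and $f^{-i}=\prod_{j\ne i}f^j$, with stars for $\pi^*$.

*Step 1: an upper bound on $\mathcal E$.* Since $J^i(\pi)\le J^i(\pi^{i*},\pi^{-i})$, equations (6) and (10) give

$$\mathcal E\le-\int\tilde q^i(f^i-f^{i*})f^{-i}\,d\gamma=-\int\tilde q^i(f^i-f^{i*})(f^{-i}-f^{-i*})\,d\gamma.$$

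The equality holds because, against $\pi^{-i*}$, the mean of $q^i$ does not depend on agent $i$'s policy.

We have $|\tilde q^i|\le Ce^{\varepsilon|z|^2}$. Regularity and telescoping give

$$|f^{-i}-f^{-i*}|\le Ce^{\varepsilon|z|^2}\sum_{j\ne i}|f^j-f^{j*}|.$$

Lemma IV.2 therefore yields

$$\mathcal E\le C\Delta(\pi^i)\Delta_{-i}.\tag{11}$$

*Step 2: a lower bound on $\mathcal E$.* We have $W_2^2(\pi^i_t,\pi^{i*}_t)\le d_t/\lambda$. For $\tau>0$ this is Talagrand's inequality, and for $\tau=0$ it follows from $M_t\succeq\lambda I$. Using a measurable optimal coupling at each history, realize agent $i$'s controls as

$$u^i_t=K^{i*}_th^i_t+e_t+\delta_t,$$

where $e_t\sim\mathcal N(0,\Lambda^{i*}_t)$ is independent of the past and $\mathbb E|\delta|^2\le\mathcal E/\lambda$. Solving this recursion gives causal matrices $\mathcal K,\mathcal L$, of norm at most $C$, such that

$$a^i=\mathcal Ky^i+\mathcal Le+\tilde n,\qquad\tilde n:=n^i+\mathcal L\delta.$$

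Thus $z$ is a fixed function of $(e,\tilde n)$, $\zeta'$, $n^{-i}$ and the opponents' randomization. The same function with $\delta=0$ generates $z$ under $(\pi^{i*},\pi^{-i})$.

The shift $(\mathcal L\delta)_t$ is determined before $n^i_t$ is drawn. By the chain rule, convexity and data processing for relative entropy,

$$\mathrm{KL}\big(f^if^{-i}\gamma\,\|\,f^{i*}f^{-i}\gamma\big)\le\frac{\mathbb E|\mathcal L\delta|^2}{2\sigma^2}\le\frac{C\mathcal E}\lambda.$$

This is a causal form of the standard entropy bound for Gaussian smoothing, whose static form is also used in [14]. By regularity and (1),

$$\Delta(\pi^i)^2\le C\int\big(\sqrt{f^i}-\sqrt{f^{i*}}\big)^2f^{-i}\,d\gamma\le\frac{C\mathcal E}{\lambda}.\tag{12}$$

Inequalities (11) and (12) give the first claim, and then $\mathcal E\le C\Delta_{-i}^2/\lambda$. The second claim follows from $W_2^2\le d_t/\lambda$. ∎

We can now prove the main result.

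**Theorem IV.4.** *Let Assumption II.2 hold, and let $\tau\ge0$.*

*(a) For every $L$ there is $\lambda_L$, independent of $R$ and $\tau$, such that the following holds for $\lambda\ge\lambda_L$. From any profile of $L$-tame policies, Algorithm 1 satisfies, for all $i$ and $l\ge2$,*

$$\mathbb E\sum_tW_2^2\big(\pi^{i,(l)}_t(\cdot\mid h^i_t),\pi^{i*}_t(\cdot\mid h^i_t)\big)\le(C/\lambda)^{2(l-1)}\le 4^{-(l-1)}.$$

*The expectation is under $(\pi^{i,(l)},\pi^{-i,(l-1)})$. Every NE in $L$-tame policies equals $\pi^*$.*

*(b) If Assumption III.5 also holds, there is $\lambda_*$, independent of $R$ and $\tau$, such that for $\lambda\ge\lambda_*$ the linear Gaussian profile $\pi^*$ is the only NE of the game.*

*Proof.* (a) By Lemmas III.3 and IV.1, for large $\lambda_L$ every iterate with $l\ge1$ is $L_0$-tame and regular. Lemma IV.3 gives

$$\sum_i\Delta(\pi^{i,(l)})\le C(C/\lambda)^{l-1},$$

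and its second inequality gives the stated rate. An $L$-tame NE is a constant sequence of iterates. Hence $\Delta(\pi^i)=0$ for every $i$, and $\pi=\pi^*$.

(b) The profile $\pi^*$ is an NE by Theorem III.4. Apply (a) with the value of $L$ supplied by Theorem III.6. ∎

For $\tau=0$, part (b) says that the classical LQG game with private measurements and sufficiently expensive control has a unique NE, which is deterministic and linear. By rescaling the costs, part (b) also holds for any fixed $R$ and $\tau$ with $\lambda>0$, once the state weights are multiplied by a sufficiently small factor.

### A. Games That Regularization Does Not Resolve

We now show that both assumptions are needed in Theorem IV.4(b). Symbols in the two proofs are local, and $\kappa=1/(1+\lambda)$.

The first example is related to the mixed equilibria of noisy leader–follower games [19]. The contrast between public and private information is familiar from global games [20].

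**Theorem IV.5.** *There is a two-agent game with $T=2$, $H^i_t=I$ and one exogenous state coordinate observed without noise, with the following property. For $\tau=0$ and every $R^i_t=\lambda\ge1$, it has uncountably many NE.*

*Proof.* The state stores $s\sim\mathcal N(0,1)$, agent 1's scalar control $a$ at time 0, and agent 2's scalar control $b$ at time 1. The other controls have no effect and are set to zero. Both agents see $s$ exactly, and the other coordinates in independent standard noise. The only state costs are $(s-b)^2$ for agent 1 and $(a-b)^2$ for agent 2, at time 2.

Agent 2's best response is $b=\kappa\mathbb E[a\mid s,y]$, where $y=a+v$. For each $s$, the choice $a=b=0$ is an equilibrium. We construct another for all large $s$, with $\lambda$ fixed.

Let agent 1 mix between $a_0$ and $a_0+g$. Then

$$\mathbb E[a\mid s,y]=a_0+g\,\ell(g(y-c)),\qquad\ell(z)=(1+e^{-z})^{-1},$$

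and any $c\in\mathbb R$ can be obtained by choosing the mixing weights. Put

$$g_*=\frac{2\kappa s}{\lambda+\kappa^2},\quad k=\frac{\kappa g}{s-\kappa a_0},\quad\lambda r^2=2\kappa(s-\kappa a_0)g-\kappa^2g^2,\quad c=r-d,$$

with $r>0$. Let $(a_0,g,d)$ range over the box $[0,1]\times[0.9g_*,1.1g_*]\times[0,\sqrt s]$. All estimates below are uniform on this box as $s\to\infty$.

With $\theta=g/g_*$ and $k_*=\kappa g_*/s\le0.4$, we have

$$r^2/g_*^2=\theta(2-k_*\theta)/(2-k_*)+o(1).$$

Hence $r/g_*\in[0.94,1.05]$ and $k\le1/2$ for large $s$.

Up to an additive constant and the factor $\lambda$, agent 1's cost from choosing $a$ is

$$\Phi(a)=a^2-r^2\Psi(a-c).$$

Here $\Psi$ is the distribution function of $Y-v$, where $Y$ is independent of $v$ and has density $\frac{2g}{2-k}(1-k\ell(gz))\ell'(gz)$. This density is log-concave, because $(\log\ell')''=-2\ell'$, $|\ell''|\le\ell'$ and $k\le1/2$. It is also at most $2g\ell'(gz)$.

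It follows that $\Psi'$ is log-concave, and that $\Psi$ and its first two derivatives converge to those of the standard normal distribution function. The tails of $\Psi$, and $\Psi'$ and $|\Psi''|$, are $O(e^{-|z|})$. For large $s$ we thus have $\Psi(1)<0.85$ and $\Psi''\le0$ on $[1,\infty)$.

Consequently, $\Phi$ is strictly convex on $[0,1]$ and on $[c+1,\infty)$. Its minimizers $a_-$ and $a_+$ on these intervals depend continuously on the parameters. They have the following properties.

- We have $-1<\Phi(a_-)<0$. Also $a_+=r+O(\sqrt s)$, since $\Phi'(c+\sqrt s)>0$.
- The global minimum of $\Phi$ is attained at $a_-$ or $a_+$. Indeed, $\Phi>\Phi(0)$ on $(-\infty,0)$, and $\Phi\ge1-o(1)$ on $[1,0.95c]$. On $[0.95c,c+1]$ we have $\Phi\ge(0.9-0.85)r^2$.
- If $d=0$, then $\Phi(a_+)>0$. If $d=\sqrt s$, then $\Phi(a_+)\le\Phi(r-\sqrt s/2)<-1$.

The map

$$(a_0,g,d)\mapsto\Big(a_-,\ a_+-a_-,\ \operatorname{proj}_{[0,\sqrt s]}\big(d+\Phi(a_+)-\Phi(a_-)\big)\Big)$$

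therefore sends the box continuously into itself. At a Brouwer fixed point, the third property forces $0<d<\sqrt s$, so $\Phi(a_+)=\Phi(a_-)$. Both $a_0$ and $a_0+g$ are then globally optimal, and the mixture is an equilibrium at $s$.

This holds for all $s\ge s_0(\lambda)$. The fixed-point sets are compact and have a closed graph in $s$, so they admit a Borel selection. For each $s_1\ge s_0$, use the selected mixture when $s\ge s_1$ and zero otherwise. These are distinct NE, with finite costs because $|a|+|b|=O(1+|s|)$. ∎

These equilibria are tame uniformly in $\lambda$, so part (a) of Theorem IV.4 also needs Assumption II.2.

**Theorem IV.6.** *There is a game satisfying Assumption II.2 that has at least two linear Gaussian NE for every $\lambda>0$ and every $\tau\in[0,2\lambda]$, where $R^i_t=\lambda-\tau/2$.*

*Proof.* Let $T=3$. The state stores independent standard normals $\theta_1,\theta_2$ and eight scalar controls. For $j\in\{1,2\}$, with $j'=3-j$, there are four agents:

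| Agent | Time | Control | Measures, in independent standard noise | Terminal cost |
|---|---|---|---|---|
| Leader | 0 | $a_j$ | $\theta_j$ | $(a_j-d_j)^2$ |
| Forecaster | 0 | $d_j$ | $\theta_j$ | $(d_j-b_j)^2$ |
| Follower | 1 | $b_j$ | $a_j$ | $(c_j-a_j)^2$ |
| Monitor | 2 | $c_j$ | $b_j+\theta_{j'}$ and $a_j$ | $(c_j-b_{j'})^2$ |

All other measurements are pure noise. All other controls have no effect and are drawn from $\nu$. Setting every gain to zero, with the optimal variances, gives one NE.

For a second, give the leaders gain $\alpha\ge0$ and the followers gain $m=4/\kappa^2$. Leaders, forecasters and monitors each track a target that they cannot influence. Their best responses have mean $\kappa$ times the conditional mean of the target, and variance $\kappa\tau/2$. The forecaster's best gain is thus $\kappa m\alpha/2$. The leader's best gain is $\kappa^2m\alpha/4=\alpha$, so every $\alpha$ is consistent.

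Put $r=\operatorname{Var}(a_j)/(1+\operatorname{Var}(a_j))$, where $\operatorname{Var}(a_j)=2\alpha^2+\kappa\tau/2$. Let $\beta$ be the followers' randomization variance. A monitor with measurements $(y',y'')$ has best-response mean $g(y'-mry'')$, where

$$g\big(2+m^2(1+r)+\beta\big)=\kappa m\alpha.\tag{13}$$

The follower's best response then has variance $\beta=\tau/(2\lambda+2g^2)$ and gain $gr(1+gmr)/(\lambda+g^2)$. This gain equals $m$ exactly when

$$m\big(\lambda+g^2(1-r^2)\big)=gr.\tag{14}$$

Since $|d(g\beta)/dg|\le1$, the left side of (13) is strictly increasing in $g$. Equation (13) therefore defines a continuous function $g(\alpha)$, with

$$\frac{\kappa m\alpha}{3+2m^2}\le g(\alpha)\le\frac{\kappa m\alpha}2.$$

At $\alpha=0$, the left side of (14) is the larger. As $\alpha\to\infty$, it stays bounded because $1-r^2\le\alpha^{-2}$, while the right side tends to infinity. Hence (14) holds for some $\alpha>0$, giving a second NE. ∎

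By (14), $g\ge m\lambda$. The second equilibrium thus grows without bound as regularization increases, in agreement with Theorem IV.4(a).

## V. Conclusion and Future Work

Sufficient regularization gives general-sum LQ games with private noisy measurements a single Nash equilibrium among all policies. This equilibrium is linear Gaussian, and best-response policy optimization reaches it at a linear rate. The result depends on the sensors: one public variable, or hidden controlled coordinates, can sustain other equilibria at arbitrarily high regularization.

Three limitations remain. The threshold is not sharp and depends on the horizon. The public-signal example is proved only for $\tau=0$. Finally, Algorithm 1 uses exact best responses, and we have not analyzed a sample-based version.

## References

[1] M. A. uz Zaman, S. Aggarwal, M. Bastopcu, T. Başar, "Policy optimization finds Nash equilibrium in regularized general-sum LQ games," arXiv preprint, 2024.

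[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 6, 1968.

[3] B. Hambly, R. Xu, H. Yang, "Policy gradient methods find the Nash equilibrium in N-player general-sum linear-quadratic games," *J. Mach. Learn. Res.*, 24, 2023.

[4] J. Lidard et al., "Blending data-driven priors in dynamic games," arXiv:2402.14174.

[5] T. Başar, "Equilibrium solutions in two-person quadratic decision problems with static information structures," *IEEE Trans. Autom. Control*, 20, 1975.

[6] T. Başar, "Two-criteria LQG decision problems with one-step delay observation sharing pattern," *Information and Control*, 38, 1978.

[7] A. Gupta, A. Nayyar, C. Langbort, T. Başar, "Common information based Markov perfect equilibria for linear-Gaussian games with asymmetric information," arXiv:1401.4786.

[8] T. Başar, R. Srikant, "Stochastic differential games with weak spatial and strong informational coupling," *Elektrik*, 1, 1993.

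[9] D. Vasal, A. Anastasopoulos, "Signaling equilibria for dynamic LQG games with asymmetric information," arXiv:1606.04960.

[10] B. Hambly, R. Xu, H. Yang, "Linear-quadratic Gaussian games with asymmetric information: Belief corrections using the opponents actions," arXiv:2307.15842.

[11] Y. Guan, I. Shames, T. Summers, "Forward-backward dynamic programming for LQG dynamic games with partial and asymmetric information," arXiv:2603.18304.

[12] S. Babichenko, "Forecasting and manipulating the forecasts of others," arXiv:2603.12140.

[13] P. Monteiro, R. Tourky, "The one-period Kyle model has one equilibrium," arXiv:2607.23585.

[14] Y. Lu, T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853.

[15] N. Saldi, "Regularized stochastic team problems," arXiv:2011.03385.

[16] K. Cui, H. Koeppl, "Approximately solving mean field games via entropy-regularized deep reinforcement learning," *AISTATS*, 2021.

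[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 6, 1996.

[18] H. S. Witsenhausen, "Equivalent stochastic control problems," *Math. Control Signals Systems*, 1, 1988.

[19] E. van Damme, S. Hurkens, "Games with imperfectly observable commitment," *Games Econ. Behav.*, 21, 1997.

[20] H. Carlsson, E. van Damme, "Global games and equilibrium selection," *Econometrica*, 61, 1993.
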